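\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Efficient estimation of a heavy-tailed distribution and of the number of unobserved data under strong random truncation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

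\noindent When a Pareto-type variable with tail index $\gamma_1$ is right-truncated by one with index $\gamma_2$, the root-$n$ theory of the product-limit estimator requires $\gamma_1<\gamma_2$. For $\gamma_1>\gamma_2$ this estimator converges no faster than $n^{-\gamma_2/(\gamma_1+\gamma_2)}$, even in the centre of the distribution. We show that almost all of this loss can be avoided if the tail has a convergent expansion, as in the Burr, Fr\'echet, generalized Pareto and Student models. The optimal rate for the distribution function and the truncation probability is
\[
n^{-1/2}(\log n)^{(\gamma_1/\gamma_2-1)/|\rho_1|},
\]
where $\rho_1$ is the second-order parameter. For $\gamma_1=\gamma_2$ it is $(n^{-1}\log\log n)^{1/2}$. We find the exact local minimax constant and attain it without knowing $\gamma_1$, $\rho_1$ or the truncation law. The estimator is asymptotically normal and unbiased, and it yields confidence intervals for the number of unobserved data. Under a tail expansion of any finite order, the minimax rate is polynomially slower.\medskip

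\noindent\textbf{Keywords:} Bias reduction; Local asymptotic minimaxity; Product-limit estimator; Random truncation; Second-order parameter; Truncation probability.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32, 62G20, 62N02, 62C20.

\section{\textbf{Introduction}}

\noindent Consider $N$ independent copies of a pair $(\mathbf X,\mathbf Y)$ of independent random variables with continuous distribution functions (df's) $\F$ and $\G$. Under random right truncation, a copy is recorded only if $\mathbf X\le\mathbf Y$. The number $n$ of recorded pairs is binomial with parameters $N$ and $p:=\PP(\mathbf X\le\mathbf Y)$, both unknown. Given $n$, the data $(X_i,Y_i)$ are independent with law $p^{-1}\mathbf 1(x\le y)\,d\F(x)\,d\G(y)$. We argue conditionally on $n$, except in statements about $N$. The tails $\oF:=1-\F$ and $\oG:=1-\G$ are of Pareto type, with extreme value indices $\gamma_1$ and $\gamma_2$, and we set
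\[
a:=1/\gamma_1,\qquad b:=1/\gamma_2,\qquad \delta:=b-a .
\]
The function $C:=\F\oG/p$ is estimated by $C_n(x):=n^{-1}\sum_{i}\mathbf 1(X_i\le x\le Y_i)$. Let $I_n:=1/(nC_n)$ where $C_n>0$, and $I_n:=0$ elsewhere. In exponential form, the product-limit estimators of Lynden-Bell (1971) and Woodroofe (1985) are
\[
\F_n(x):=\exp\Big\{-\sum_{X_i>x}I_n(X_i)\Big\},\qquad
\oG_n(y):=\exp\Big\{-\sum_{Y_i\le y}I_n(Y_i)\Big\}.
\]
The root-$n$ theory of $\F_n$ (Woodroofe, 1985; Stute and Wang, 2008) rests on the condition
\begin{equation}\label{W}
\int d\F/\oG<\infty .
\end{equation}
So does the normal approximation for estimators of $p$ (Keiding and Gill, 1990; He and Yang, 1998). Estimating $p$ amounts to estimating $N-n$, which in insurance is the number of incurred but not reported claims (Herbst, 1999).

For the tails considered below, (\ref{W}) means that $\gamma_1<\gamma_2$. This restriction runs through the extreme value literature that followed Gardes and Stupfler (2015). Worms and Worms (2016) and Benchaira et al. (2016) assume it for their Hill-type estimators. Haouas et al. (2016) assume it when they estimate the second-order parameter $\rho_1$ and use it to remove the leading bias of the tail index estimator. The usual explanation is that too few extremes are observed otherwise.\medskip

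\noindent Our aim is to determine how well $\F$, $p$ and $N$ can be estimated when $\gamma_1\ge\gamma_2$. The data still give each ratio $\F(x)/\F(1)$ at the root-$n$ rate. What is missing is the normalizing constant, which depends on mass lying where hardly anything is observed. That mass has to be extrapolated, so the higher-order behaviour of the tail governs inference on the whole distribution.

Tail extrapolation is an old device. Actuaries use it to obtain tail factors (Sherman, 1984). Peng (2001) used it for the mean of a heavy-tailed law, and Ben Dahmane et al. (2021) adapted his estimator to truncated data. The closest idea we know is that of Escobar-Bach and Van Keilegom (2019), who extrapolate the plateau of the Kaplan--Meier estimator to estimate a cure rate. We know of no earlier optimal rate or efficiency bound for the present problem. To obtain them we remove a growing number of bias terms, with weights built from the classical theory of M\"untz systems (Borwein and Erd\'elyi, 1995). That analytic classes admit exact constants with negligible bias is known in other models, for example from Golubev et al. (1996).

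Throughout, the only assumption on the tail of $\G$ is that
\begin{equation}\label{G}
\oG(x)\sim c\,x^{-b}\quad\text{as }x\to\infty,\text{ for some }c>0 .
\end{equation}
This follows from the usual second-order condition with a negative parameter. Fix $L,R>1$ and let $E_R:=\{z\in\mathbb C:|z|+|z-1|<(R+1/R)/2\}$, an ellipse around $[0,1]$. We denote by $\cA=\cA(L,R)$ the class of continuous df's having on $[1,\infty)$ a density
\begin{equation}\label{A}
\F'(x)=x^{-a-1}D(x^{-\beta}),\qquad D(z)=d_0+d_1z+\cdots,
\end{equation}
where $D$ is holomorphic in $E_R$ and
\[
a,\beta\in[1/L,L],\quad \sup_{E_R}|D|\le L,\quad \min_{[0,1]}D\ge 1/L,\quad |d_1|\ge1/L,\quad \F(1)\ge1/L .
\]
Nothing more is assumed below the point $1$, which only fixes the unit. The numbers $a,\beta$ and the function $D$ are unknown. Each $\F\in\cA$ satisfies the second-order condition with $\rho_1=-\beta/a$. The Burr, Fr\'echet, generalized Pareto, Student, Fisher and inverse gamma laws, unless their tail is exactly a power, belong to $\cA$ for suitable $L$ and $R$.

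We now construct the estimators. Put
\[
m:=\Big\lceil\frac{\log n+\sqrt{\log n}}{2\log R}\Big\rceil,\qquad a_j:=a+j\beta,\qquad b_j:=b+j\beta .
\]
The first estimator is a minimum distance fit. Choose $\wt\F\in\cA$, with parameters $\wt a$ and $\wt\beta$, so as to minimize within $1/n$ the quantity
\begin{equation}\label{fit}
\sup\Big\{\Big|\frac{\F_n(x)}{\F_n(1)}-\frac{\wt\F(x)}{\wt\F(1)}\Big|:\ 1\le x\le m^{2/\wt\beta}\Big\}.
\end{equation}
A search over a countable dense set of triples $(a,\beta,D)$ makes the choice measurable. For $x<1$ we redefine $\wt\F(x):=\wt\F(1)\F_n(x)/\F_n(1)$.

The second estimator rescales $\F_n$. Let $\mathcal J$ be the list $(0,0,1,1,2,3,\dots,m)$ and
\begin{equation}\label{Psi}
\Psi(z):=\prod_{j\in\mathcal J}\frac{1-z/a_j}{1+z/b_j}.
\end{equation}
By partial fractions, $(1-\Psi(z))/z$ is the Laplace transform of a linear combination $w(u)$ of $e^{-b_0u},\dots,e^{-b_mu}$, $ue^{-b_0u}$ and $ue^{-b_1u}$. Thus
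\begin{equation}\label{kill}
\int_0^\infty\{1-w(u)\}e^{-zu}du=\Psi(z)/z,\qquad \operatorname{Re}z>0 .
\end{equation}
The weight $w(\log x)$ vanishes at infinity, but it leaves unchanged the mass of each of the first $m+1$ terms of (\ref{A}). The two double zeros of $\Psi$ protect this property against errors in $a$ and $\beta$.

We use the first $n_0:=\lfloor n/\log n\rfloor$ pairs to compute $\wt a,\wt\beta$ from (\ref{fit}), with the same $m$, and $\wt b:=\log n_0/\log(2\vee\max_{i\le n_0}Y_i)$. Let $\wt w$ be the corresponding weight. With $\F_n,\oG_n,C_n,I_n$ and the sum below computed from the remaining pairs, we define
\[
\wh\kappa:=\F_n(1)+\int_{(1,\infty)}\wt w(\log x)\,d\F_n(x),\qquad
\wh\sigma_n^2:=\sum_{X_i>1}\wt w^2(\log X_i)\,I_n^2(X_i),
\]
\[
\wh\F:=\frac{\F_n}{\wh\kappa},\qquad
\wh p:=\frac{\wh\F(1)\,\oG_n(1)}{C_n(1)},\qquad
\wh N:=\frac n{\wh p}.
\]
The results are stated in Section 2 and illustrated on Burr's model in Section 3. Section 4 contains their proofs, which rely on five lemmas proved in the Appendix.

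\section{\textbf{Main results}}

\noindent We set
\[
U:=\frac2\beta\log m,\qquad r_n^2:=\frac1n\int_0^Ue^{\delta u}du,\qquad \Pi:=\prod_{j\in\mathcal J}\frac{b_j}{a_j},
\]
\begin{equation}\label{sigma}
v_m:=\frac{\Pi^2-1}{\delta},\qquad \sigma_n^2:=\frac{p\,d_0}{c}\,\frac{v_m}{n},
\end{equation}
with $v_m:=2\sum_{j\in\mathcal J}1/a_j$ if $\delta=0$. The sequences $r_n$ and $\sigma_n$ have the same order, which is $n^{-1/2}$ if $\gamma_1<\gamma_2$. If $\gamma_1=\gamma_2$, then
\[
\sigma_n^2\sim\frac{2p\,d_0}{c\,\beta}\,\frac{\log\log n}{n}.
\]
If $\gamma_1>\gamma_2$, writing $\Pi$ in terms of Gamma functions gives
\begin{equation}\label{const}
\sigma_n\sim\Big(\frac{p\,d_0}{c\,\delta\,n}\Big)^{1/2}\,
\frac{\gamma_1}{\gamma_2}\cdot\frac{\gamma_1/\gamma_2-\rho_1}{1-\rho_1}\cdot
\frac{\Gamma(a/\beta)}{\Gamma(b/\beta)}
\Big(\frac{\log n}{2\log R}\Big)^{(\gamma_1/\gamma_2-1)/|\rho_1|}.
\end{equation}

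\begin{theorem}\label{T1}
Let $\wt\F$ be computed from the whole sample. Then, uniformly over $\F\in\cA$ and whatever the ratio $\gamma_1/\gamma_2$,
\[
\sup_{x\in\mathbb R}|\wt\F(x)-\F(x)|=\Op(r_n),\qquad
|\wt a-a|+|\wt\beta-\beta|=\Op\big(r_nm^{2a/\beta+5/2}\big).
\]
\end{theorem}

For $\F_\circ\in\cA$ with parameters $a_\circ$ and $\beta_\circ$, let $\cA_n(\F_\circ)$ be the set of $\F\in\cA$ such that $|\F-\F_\circ|\le\F_\circ/\log n$ everywhere and $|a-a_\circ|+|\beta-\beta_\circ|\le1/\log n$. In the next two statements, $\gamma_1$ and $\sigma_n$ are those of $\F_\circ$.

\begin{theorem}\label{T2}
Let $\F_\circ\in\cA$, and let $\F\in\cA_n(\F_\circ)$ depend arbitrarily on $n$.

\noindent$(i)$ If $\gamma_1\ge\gamma_2$, then $\wh\sigma_n/\sigma_n\toP1$, and there are $Z_n\toD\mathcal N(0,1)$ such that, for every real $x_0$,
\[
\sup_{x\le x_0}\Big|\frac{\wh\F(x)-\F(x)}{\sigma_n}-Z_n\F(x)\Big|\toP0 .
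\]
If moreover $\int d\G/\F_\circ<\infty$, then $(\wh p/p-1)/\sigma_n=Z_n+\op(1)$, and for $\F=\F_\circ$,
\[
\frac{\wh N/N-1}{\wh\sigma_n}\toD\mathcal N(0,1)\quad\text{as }N\to\infty .
\]
$(ii)$ If $\gamma_1<\gamma_2$, then $\wh\kappa=1+\op(n^{-1/2})$. Hence $\wh\F$ has the same root-$n$ limit as $\F_n$.
\end{theorem}

The condition $\int d\G/\F_\circ<\infty$ concerns only the lower ends of the supports. The next theorem shows that $\sigma_n$ cannot be improved, even by a constant factor.

\begin{theorem}\label{T3}
Let $\F_\circ\in\cA(L_\circ,R)$ with $L_\circ<L$ and $\gamma_1\ge\gamma_2$. Let $\vartheta(\F)$ be either $p$, or $\F(x)$ at a point where $\F_\circ(x)>0$. Let $\ell\ge0$ be continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Then all estimators $T_n$, including those that use the true $\G$, satisfy
\[
\liminf_{n\to\infty}\ \sup_{\F\in\cA_n(\F_\circ)}
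\EE_{\F}\,\ell\Big(\frac{T_n-\vartheta(\F)}{\vartheta(\F_\circ)\,\sigma_n}\Big)\ \ge\ \EE\,\ell(Z).
\]
\end{theorem}

Under the assumptions of Theorem \ref{T2}$(i)$, $\wh\F(x)$ and $\wh p$ attain this bound for every bounded $\ell$. In particular, knowing the truncation law brings no first-order gain, and the uniform rate $r_n$ of Theorem \ref{T1} is optimal.

The factors $\gamma_1/\gamma_2$ and $(\gamma_1/\gamma_2-\rho_1)/(1-\rho_1)$ in (\ref{const}) come from the repeated indices in $\mathcal J$. Their product is the exact price of not knowing $\gamma_1$ and $\rho_1$. Indeed, if both are known, the same proofs apply without the repetitions.

Our last theorem concerns the product-limit estimator itself, and tails with only a finite expansion. Given $s\ge a$, an integer $q\ge1$ and $L\ge3$, let $\mathcal H$ be the class of continuous df's with $\F(1)\ge1/L$ such that, for some real $c_i$ and some $\nu_i\ge a$,
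\[
\oF(x)\le Lx^{-a}\quad\text{and}\quad\Big|\oF(x)-\sum_{i=1}^qc_ix^{-\nu_i}\Big|\le Lx^{-s},\qquad x\ge1 .
\]

\begin{theorem}\label{T4}
Assume that $\delta>0$.

\noindent$(i)$ For each $\F\in\cA$ there is $\varepsilon>0$ such that
\[
\liminf_{n\to\infty}\PP\big(\F_n(1)-\F(1)>\varepsilon\,n^{-\gamma_2/(\gamma_1+\gamma_2)}\big)>0 .
\]
$(ii)$ Put $\psi_n:=n^{-s/(2s+\delta)}$. There is an estimator of $\F$, depending on $(a,b,s,q)$, whose sup-norm error is $\Op(\psi_n)$ uniformly over $\mathcal H$. Conversely, for some $\varepsilon>0$ and all large $n$,
\[
\inf_{T_n}\sup_{\F\in\mathcal H}\PP_{\F}\big(|T_n-\F(1)|>\varepsilon\psi_n\big)\ge1/4 .
\]
\end{theorem}

The second-order class of Hall and Welsh (1984) corresponds to $q=1$ and $s=a(1-\rho_1)$. The exponent of $1/n$ in $\psi_n$ is then $(1-\rho_1)/(1-2\rho_1+\gamma_1/\gamma_2)$. So second-order information already improves on $\F_n$, but no condition of finite order gives the exponent $1/2$.

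\section{\textbf{Illustration on Burr's model}}

\noindent Haouas et al. (2016) work with $\oF(x)=(1+x^\beta)^{-a/\beta}$ and $\oG(x)=(1+x^\beta)^{-b/\beta}$. Here $D(z)=a(1+z)^{-1-a/\beta}$, so any $R<3+2\sqrt2$ is admissible. Since $c=1$, $d_0=a$ and $p=a/(a+b)$, formula (\ref{sigma}) becomes
\[
\sigma_n^2=\frac{\Pi^2-1}{n\{(\gamma_1/\gamma_2)^2-1\}}\qquad(\gamma_1>\gamma_2).
\]
Condition (\ref{W}) holds only if $p>1/2$. Table 1 gives the orders of the error in $\F(1)$ for smaller $p$, with their values $\beta=4$ and $\gamma_1=0.6$, so that $\rho_1=-2.4$.

\begin{table}[h]\centering
\begin{tabular}{c|ccc}
$p$ & $\F_n$ (at best) & second-order class & $\wh\F$\\\hline
$0.4$ & $n^{-0.4}$ & $n^{-0.47}$ & $n^{-1/2}(\log n)^{0.21}$\\
$0.3$ & $n^{-0.3}$ & $n^{-0.42}$ & $n^{-1/2}(\log n)^{0.56}$\\
$0.1$ & $n^{-0.1}$ & $n^{-0.23}$ & $n^{-1/2}(\log n)^{3.33}$\\
\end{tabular}
\medskip
\caption{Rates given by Theorems \ref{T2} and \ref{T4}, with rounded exponents.}
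\end{table}

For this pair $\int d\G/\F$ diverges at the origin. The assertions about $\wh p$ and $\wh N$ apply if, for instance, $\mathbf Y$ is shifted by a positive constant, which leaves the rates unchanged. These comparisons are asymptotic, and we make no claim about small samples. The constants $L$ and $R$ are inputs of the method. Taking $L$ too large has no effect on $\sigma_n$, and taking $R$ too small costs at most a constant factor.

\section{\textbf{Proofs}}

\noindent We work in the variable $u=\log x\ge0$ and write
\[
f(u):=e^{-au}D(e^{-\beta u}),\qquad H(u):=\frac{\F(e^u)}{\F(1)},\qquad H_n(u):=\frac{\F_n(e^u)}{\F_n(1)},
\]
so that $f(u)\,du=d\F(e^u)$. Let $e_n:=\log(H_n/H)$, and let $V_m$ be the span of $e^{-a_0u},\dots,e^{-a_mu}$. A tilde marks any quantity built from $\wt a,\wt b,\wt\beta$ or $\wt\F$, and
\[
\Delta:=|\wt a-a|+|\wt\beta-\beta| .
\]
The letter $K$ denotes constants that depend neither on $n$ nor on the member of $\cA$ that generates the data. We often use that $R^{-m}=o(n^{-1/2}m^{-K})$ for every $K$, and that for bounded $x,y$ and a large fixed $j_0$,
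\begin{equation}\label{prod}
\prod_{j=j_0}^m\frac{j\beta+x}{j\beta+y}\asymp m^{(x-y)/\beta}.
\end{equation}

Given the $Y_i$, the random measure
\[
dM:=\sum_i\delta_{X_i}-nC_n\,d\F/\F ,
\]
where $\delta_{X_i}$ is a point mass, is a counting process martingale as $x$ decreases, and $C_n$ is predictable (Keiding and Gill, 1990). As $nC_n(x)$ is binomial with mean $nC(x)$, we have
\begin{equation}\label{bin}
\PP(C_n=0)\le\frac1{nC},\qquad \EE I_n\le\frac2{nC},\qquad \EE I_n^2\le\frac6{(nC)^2}.
\end{equation}

\subsection{\textbf{Proof of Theorem \ref{T1}}}

By Lemma \ref{L1}$(i)$ and (\ref{G}), for every deterministic $T=T_n$,
\begin{equation}\label{Xi}
\Xi(T):=\sup_{[0,T]}|H_n-H|=\Op\Big(\Big\{\frac1n\int_0^Te^{\delta u}du\Big\}^{1/2}\Big).
\end{equation}
The true $\F$ competes in (\ref{fit}), so
\begin{equation}\label{basic}
\sup_{[0,\wt U]}|\wt H-H|\le\Xi(U)+\Xi(\wt U)+1/n .
\end{equation}
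Since $U,\wt U\le2L\log m$, the right side is $\Op(n^{-1/2}m^K)$.

By Montel's theorem, the admissible triples $(a,\beta,D)$ form a compact set for locally uniform convergence of $D$. Two triples giving the same $H$ on $[0,1]$ give the same $H$ on $[0,\infty)$, by analyticity. They then have the same $a$ and $\beta$, because $d_0d_1\ne0$. Hence (\ref{basic}) implies that $\Delta\toP0$ uniformly over $\cA$.

Lemma \ref{L4} therefore applies, and gives $\Delta=\Op(n^{-1/2}m^K)$. It follows that $\wt U-U\toP0$, so the right side of (\ref{basic}) is in fact $\Op(r_n)$. A second application of Lemma \ref{L4} gives the stated bound for $\Delta$, together with $\sup_{u\ge0}|\wt H-H|=\Op(r_n)$. Letting $u\to\infty$, we get $1/\wt\F(1)-1/\F(1)=\Op(r_n)$. This proves the bound for $\wt\F-\F$ on $[1,\infty)$, and Lemma \ref{L1}$(ii)$ extends it to $x<1$. \qed

\subsection{\textbf{Proof of Theorem \ref{T2}}}

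Unmarked parameters are those of $\F$, and $\delta_\circ:=b-a_\circ$. The values of $p=\int\F\,d\G$ and, by Montel's theorem, of $d_0$ converge to those of $\F_\circ$. By Lemma \ref{L5}$(ii)$, the values of $v_m$ and $\sigma_n$ at $\F$ and at $\F_\circ$ are therefore asymptotically equivalent, and $r_n\asymp\sigma_n$.

\textit{Preliminary estimators.} With $n_0$ observations, the bound (\ref{Xi}) is multiplied by $O(m^{1/2})$. Also $\PP(Y_1>y)\asymp y^{-b}$, so that $b\log\max_{i\le n_0}Y_i=\log n_0+\Op(1)$. Hence the previous proof gives
\begin{equation}\label{pilot}
\Delta=\Op\big(r_nm^{2a/\beta+3}\big),\qquad \wt b-b=\Op(1/m).
\end{equation}
By conditioning on the first $n_0$ pairs, we may treat $\wt a,\wt b,\wt\beta$ as deterministic sequences satisfying (\ref{pilot}) with $O$ in place of $\Op$. Since $n-n_0\sim n$, we write $n$ for the size of the remaining sample.

\textit{Bias.} Apply Lemma \ref{L2}$(i)$ to $D$. By (\ref{kill}), $1-\wt w$ annihilates $\wt V_m$. By Lemma \ref{L5}$(i)$, $|1-\wt w|\le m^K$ with an exponent that does not depend on $J$. Thus
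\[
\int_0^\infty(1-\wt w)f\,du=\sum_{j=0}^J\frac{d_j\wt\Psi(a_j)}{a_j}+O\big(m^K(\Delta m^{-J}+R^{-m})\big).
\]
For $J$ large enough, the last term is $o(n^{-1/2})$. The double zeros give $\wt\Psi(a_j)=O(\Delta^2)$ for $j=0,1$. For $2\le j\le J$, the simple zero at $\wt a_j$ and (\ref{prod}) give
\[
\wt\Psi(a_j)=O\big(\Delta m^{-2a_j/\beta}\big)=O\big(\Delta m^{-2a/\beta-4}\big)=O(r_n/m).
\]
Consequently
\begin{equation}\label{bias}
\int_0^\infty(1-\wt w)f\,du=o(r_n).
\end{equation}

\textit{Stochastic expansion.} Let $\omega:=\wt w$ if $\delta_\circ\ge0$, and $\omega:=\wt w-1$ otherwise. In integrals over $x$, these functions are evaluated at $\log x$. Lemma \ref{L1}$(i)$ gives $\sup|e_n|=\Op(1)$. Summing its bounds over integers $T$, and writing $\delta_+:=\max(\delta,0)$, we also get
\begin{equation}\label{en}
\sup_{u\ge0}e^{-(\delta_+/2+a/4)u}|e_n(u)|=\Op(n^{-1/2}).
\end{equation}
At $u_i=\log X_i>0$, the jump of $\F(1)H_n$ equals
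\[
\F(X_i)e^{e_n(u_i)}\big(1-e^{-I_n(X_i)}\big)
=\F(X_i)I_n(X_i)\big\{1+\Op(1)\big(|e_n(u_i)|+I_n(X_i)\big)\big\},
\]
uniformly in $i$. The main terms, weighted by $\omega$, add up to
\[
\int_1^\infty\omega\,\F I_n\,dM+\int_1^\infty\omega\,\mathbf 1(C_n>0)\,d\F .
\]
By compensation and (\ref{bin}), both $\sum_{X_i>1}|\omega(u_i)|I_n^2(X_i)$ and $\int_1^\infty|\omega|\mathbf 1(C_n=0)\,d\F$ have mean at most $Kn^{-1}\int|\omega|e^{\delta u}du$. This is at most $m^K/n$, by Lemma \ref{L5}$(i)$. For the terms containing $e_n$, we use (\ref{en}), then compensation, and the inequality $\delta_+-\delta<a$. Altogether,
\begin{equation}\label{exp}
\begin{aligned}
\F(1)\int_0^\infty\omega\,dH_n={}&\int_0^\infty\omega f\,du+\int_1^\infty\omega\,\F I_n\,dM\\
&+\Op\Big(\frac{m^K}n+\frac1{\sqrt n}\int_0^\infty|\omega|e^{(\delta/2-a/4)u}du\Big).
\end{aligned}
\end{equation}
The martingale term has variance at most $Kn^{-1}\int\omega^2e^{\delta u}du$.

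If $\delta_\circ<0$, the last integral tends to zero by Lemma \ref{L5}$(iv)$. Then (\ref{bias}), (\ref{exp}) and the Cauchy--Schwarz inequality give
\[
\wh\kappa-1=\F_n(1)\int_0^\infty\omega\,dH_n=\op(n^{-1/2}),
\]
which is assertion $(ii)$.

\textit{Normal limit.} Let $\delta_\circ\ge0$. By Lemma \ref{L5}$(iii)$, the measure $v_m^{-1}\wt w^2e^{\delta u}du$ has total mass tending to one, and this mass escapes to infinity. By Cauchy--Schwarz, the remainder in (\ref{exp}) is therefore $\op(\sigma_n)$. For the same reason, the factor $\F$ in the martingale term may be replaced by $1$. With (\ref{bias}), we obtain
\begin{equation}\label{kappa}
\frac{\F(1)\,\wh\kappa}{\F_n(1)}=1+\mathcal Z_n+\op(\sigma_n),\qquad \mathcal Z_n:=\int_1^\infty\wt w\,I_n\,dM .
\end{equation}
The optional variation of $\mathcal Z_n$ is exactly $\wh\sigma_n^2$.

Take $T=K\log m$ so large that $\int_T^\infty\wt w^2e^{\delta u}du\to0$. The range $u>T$ then contributes $o(1/n)$ to the variance of $\mathcal Z_n$ and to the mean of $\wh\sigma_n^2$, so we discard it. On $u\le T$ we have $nC\ge nm^{-K}$. Chebyshev's inequality and the last bound in (\ref{bin}) show that $nCI_n\to1$ in mean, uniformly on this range. Hence the predictable variation is
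\[
(1+\op(1))\,\frac pn\int_0^T\wt w^2(u)\frac{f(u)}{\F^2(e^u)\,\oG(e^u)}\,du=(1+\op(1))\,\sigma_n^2 .
\]
Here we used that the fraction is $e^{\delta u}$ times a bounded function which tends to $d_0/c$ as $u\to\infty$, uniformly over $\cA$. By (\ref{bin}), the sum of the cubed absolute jumps has mean at most $m^Kn^{-2}=o(\sigma_n^3)$. These two facts are the hypotheses of Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). It yields $Z_n:=-\mathcal Z_n/\sigma_n\toD\mathcal N(0,1)$ and $\wh\sigma_n/\sigma_n\toP1$.

By Lemma \ref{L1}, $\F_n(x)/\F_n(1)=\F(x)/\F(1)+\Op(n^{-1/2})$ uniformly in $x\le x_0$. As $n^{-1/2}=o(\sigma_n)$, the expansion of $\wh\F$ follows from (\ref{kappa}). Next,
\[
\frac{\wh p}p=\frac{\wh\F(1)}{\F(1)}\cdot\frac{\oG_n(1)}{\oG(1)}\cdot\frac{C(1)}{C_n(1)} .
\]
The last two factors are $1+\Op(n^{-1/2})$, by Lemma \ref{L1}$(iii)$ and Chebyshev's inequality. Finally, $\wh N/N=(p/\wh p)\,n/(Np)$ and $n/(Np)=1+\Op(N^{-1/2})$. \qed

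\subsection{\textbf{Proof of Theorem \ref{T3}}}

All parameters are now those of $\F_\circ$. In this proof we lower $m$ to $\lfloor(\log n-\sqrt{\log n})/(2\log R)\rfloor$. This changes $v_m$ and $\sigma_n$ by factors tending to one, and it ensures that
\begin{equation}\label{small}
n^{-1/2}m^KR^m\to0\quad\text{for every }K .
\end{equation}
Write $\|g\|^2:=\int_0^\infty g^2e^{-\delta u}du$, and note that $\Pi^2=1+\delta v_m=O(v_m)$.

\textit{The least favourable direction.} Let $k(u):=w(u)e^{\delta u}$. By Lemma \ref{L5}$(ii)$, $\|k\|^2=\int k\,du=v_m$. The Laplace transform of $k$ is
\[
\frac1{z-\delta}\Big\{1-\Pi\prod_{j\in\mathcal J}\frac{b_j-z}{a_j+z}\Big\}.
\]
Reading off its double poles and using (\ref{prod}), we find that
\[
k-\alpha_0ue^{-a_0u}-\alpha_1ue^{-a_1u}\in V_m,\qquad \alpha_i=O\big(\Pi m^{(2a_i+\delta)/\beta}\big).
\]
Within $\cA$, the two terms outside $V_m$ have to be produced by moving $a$ and $\beta$. Define $\dot a$ and $\dot\beta$ by requiring $\alpha_j=-d_j(\dot a+j\dot\beta)$ for $j=0,1$, and define $\alpha_j$ for $j\ge2$ by the same formula. Each of these numbers is $O(\Pi m^{(2a_1+\delta)/\beta})$. The derivative of $f$ in the direction $(\dot a,\dot\beta)$ is
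\[
\dot f(u):=-ue^{-au}\{\dot aD(z)+\dot\beta zD'(z)\},\qquad z=e^{-\beta u}.
\]
By Lemma \ref{L2}$(ii)$ with $J$ large enough, there is a function $r$ such that
\[
\dot f-\sum_{j=0}^J\alpha_jue^{-a_ju}-r\in V_m,\qquad |r(u)|\le e^{-au}/m .
\]

We now show that the terms with $j\ge2$ are negligible modulo $V_m$. Let $B(z):=\prod_{i=0}^m(b_i-z)/(a_i+z)$, and let $\varrho_j$ be its residue at $-a_j$. By (\ref{prod}), $|\varrho_j|\asymp m^{(2a_j+\delta)/\beta}$ and $B(0)\asymp\Pi$. Let $k_j$ be the function with Laplace transform $B(z)/\{\varrho_j(z+a_j)\}$. Then $k_j-ue^{-a_ju}\in V_m$. Since $|B|=1$ on the line $\operatorname{Re}z=\delta/2$, Plancherel's formula gives $\|k_j\|=O(1/|\varrho_j|)$. Evaluating the transform at $0$ gives $\int k_j\,du=O(\Pi/|\varrho_j|)$. For $2\le j\le J$ we thus have
\[
\|\alpha_jk_j\|=O(\Pi m^{-2}),\qquad \int\alpha_jk_j\,du=O(\Pi^2m^{-2}).
\]
Put $\chi:=k+\sum_{j=2}^J\alpha_jk_j+r$. These bounds and Lemma \ref{L5}$(iii)$ show that
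\begin{equation}\label{chi}
\|\chi\|^2\sim v_m,\qquad\int_0^\infty\chi\,du\sim v_m,\qquad\int_0^T\chi^2du=o(v_m)\ \text{ for fixed }T .
\end{equation}
By construction, $\chi=\dot f+e^{-au}P(e^{-\beta u})$ for a real polynomial $P$ of degree at most $m$.

We have $\|\chi-\dot f\|\le m^K$, that is, $\int_0^1z^{(a+b)/\beta-1}P^2(z)\,dz\le m^K$. By Markov's inequality, $|P|$ is at least half of its maximum over $[0,1]$ on a subinterval of length $1/(4m^2)$. Hence $|P|+|P'|\le m^K$ on $[0,1]$. Bernstein's inequality then gives $|P|\le m^KR^m$ on $E_R$.

\textit{The submodel.} For fixed $\tau\in\mathbb R$, put $\varepsilon:=\tau\sigma_n/v_m=O(n^{-1/2})$ and
\[
f_\tau(u):=e^{-(a+\varepsilon\dot a)u}\,(D+\varepsilon P)\big(e^{-(\beta+\varepsilon\dot\beta)u}\big).
\]
Let $h(e^u):=f_\tau(u)/f(u)-1$ for $u>0$, and $h:=0$ on $(-\infty,1]$. Since $D\ge1/L$ on $[0,1]$, Taylor's formula gives
\begin{equation}\label{h}
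h(e^u)=\varepsilon\frac{\chi(u)}{f(u)}+O\big(n^{-1}m^Ke^{au/4}\big),\qquad |h(e^u)|\le n^{-1/2}m^Ke^{au/4}.
\end{equation}
Define $d\F_\tau:=(1+h)\,d\F_\circ/(1+s_\tau)$, where $s_\tau:=\int h\,d\F_\circ$. By (\ref{chi}) and (\ref{h}), $s_\tau=\tau\sigma_n+o(\sigma_n)$. The df $\F_\tau$ is of the form (\ref{A}), with the function $(D+\varepsilon P)/(1+s_\tau)$. By (\ref{small}), this function tends to $D$ uniformly on $E_R$. As $L_\circ<L$, it follows that $\F_\tau\in\cA_n(\F_\circ)$ for large $n$.

The likelihood ratio of one recorded pair is $(1+h(X))/(1+\EE h(X))$, with expectations taken under $\F_\circ$. By (\ref{G}), (\ref{chi}) and (\ref{h}),
\[
n\EE h^2(X)=\frac{n\varepsilon^2}p\int_0^\infty\chi^2(u)\frac{\oG(e^u)}{f(u)}\,du+o(1)
=\frac{n\varepsilon^2c\,v_m}{p\,d_0}+o(1)\to\tau^2 .
\]
Moreover $n\EE|h(X)|^3\to0$. Also $\sqrt n\,\EE h(X)\to0$, because (\ref{chi}) and Cauchy--Schwarz give $\int|\chi|e^{-bu}du=o(\sqrt{v_m})$. Expanding the logarithm and applying Lyapunov's theorem, we see that the log-likelihood ratio of the sample is
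\[
\tau W_n-\tau^2/2+\op(1),
\]
where $W_n\toD\mathcal N(0,1)$ does not depend on $\tau$.

For fixed $x$, (\ref{chi}) and (\ref{h}) give $\int_{-\infty}^xh\,d\F_\circ=O(n^{-1/2})=o(\sigma_n)$. The truncation probability under $\F_\tau$ is $p(1+\EE h(X))/(1+s_\tau)$. So both functionals satisfy
\[
\frac{\vartheta(\F_\tau)-\vartheta(\F_\circ)}{\vartheta(\F_\circ)\,\sigma_n}\to-\tau .
\]
The last two displays are the hypotheses of the H\'ajek--Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that the supremum, over finite sets of values of $\tau$, of the lower limit of the maximal risk is at least $\EE\ell(Z)$. This implies the theorem. \qed

\subsection{\textbf{Proof of Theorem \ref{T4}}}

$(i)$ Let $t:=\theta n^{1/(a+b)}$ with $\theta>0$ fixed. Since $\PP(X_1>t)\le Kt^{-a-b}$, the event that no $X_i$ exceeds $t$ has probability bounded away from zero. Given this event, the data follow the truncation model with $\F^t:=\F(\cdot\wedge t)/\F(t)$ in place of $\F$. By Lemma \ref{L1}$(i)$ with $T=\infty$, the conditional mean of $|\log\F_n(1)-\log\F^t(1)|$ is at most
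\[
K(t^\delta/n)^{1/2}=K\theta^{(a+b)/2}t^{-a}.
\]
On the other hand, $\log\F^t(1)-\log\F(1)\ge\oF(t)\ge t^{-a}/L^2$. For small $\theta$, it follows that $\log\F_n(1)-\log\F(1)\ge t^{-a}/(2L^2)$ with conditional probability at least $1/2$. As $a/(a+b)=\gamma_2/(\gamma_1+\gamma_2)$, this proves $(i)$.

$(ii)$ Let $t=e^T:=n^{1/(2s+\delta)}$, so that $t^{-s}=(t^\delta/n)^{1/2}=\psi_n$. Over $\mathcal H$, integration by parts gives $\int_1^td\F/\oG\le Kt^\delta$. By Lemma \ref{L1}, $\F_n/\F_n(1)$ is therefore within $\Op(\psi_n)$ of $\F/\F(1)$ on $(-\infty,t]$.

On $[T-1,\infty)$, $H$ is within $K\psi_n$ of a function $H^*$ of the form $\lambda+\sum_{i\le q}c_ie^{-\nu_iu}$ with $\nu_i\ge a$. Choose $\check H$ of this form so as to minimize, within $1/n$, the uniform distance to $H_n$ on $[T-1,T]$. Then $\check H-H^*=\Op(\psi_n)$ on this interval. By the last assertion of Lemma \ref{L3}, used with $2q$ exponents, the same holds uniformly on $[T-1,\infty]$. Take $\F_n(x)/\F_n(1)$ for $x\le t$ and $\check H(\log x)$ for $x>t$, and divide by $\check H(\infty)$. Since $H(\infty)=1/\F(1)$, this estimator has the required error.

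The converse is a two-point argument in the manner of Hall and Welsh (1984). Take $\oF_0(x)=x^{-a}/2$ for $x\ge1$, and let $d\F_1$ be proportional to $(1+h)\,d\F_0$, where $h:=\theta t^{a-s}\mathbf 1_{(t,2t]}$. For small $\theta$ both df's belong to $\mathcal H$, and $\F_0(1)-\F_1(1)\asymp\theta\psi_n$. The chi-square divergence for one recorded pair is at most $\EE h^2(X)\le K\theta^2t^{-2s-\delta}=K\theta^2/n$. For small $\theta$, the two laws of the sample are thus within total variation distance $1/2$, and the claim follows. \qed

\section{\textbf{Appendix}}

\noindent We use the following classical facts (DeVore and Lorentz, 1993; Borwein and Erd\'elyi, 1995). Polynomials have degree at most $m$, and $\|\cdot\|_\infty$ is the supremum over $[0,1]$.
\begin{itemize}
\item A function $\phi\in C^J[0,1]$ is within $K_Jm^{-J}\|\phi^{(J)}\|_\infty$ of a polynomial, for $m>J$ (Jackson's theorem).
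\item A function holomorphic and bounded by $1$ in $E_R$ is within $2R^{-m}/(R-1)$ of a polynomial on $[0,1]$ (Bernstein's theorem).
\item A polynomial satisfies $\|P'\|_\infty\le2m^2\|P\|_\infty$ (Markov's inequality), and $|P|\le r^m\|P\|_\infty$ on $E_r$ for every $r>1$ (Bernstein's inequality).
\item In $L^2([0,\infty),e^{-2\eta u}du)$, with $\eta>0$, the distance from $e^{-\lambda u}$, $\lambda\ge0$, to the span of $\{e^{-\nu u}:\nu\in S\}$, for a finite set $S\subset[0,\infty)$, is given by the M\"untz--Sz\'asz formula
\begin{equation}\label{MS}
(2\lambda+2\eta)^{-1/2}\prod_{\nu\in S}\frac{|\lambda-\nu|}{\lambda+\nu+2\eta}.
\end{equation}
\end{itemize}

\begin{lemma}\label{L1}
The following hold uniformly over continuous df's with $\F(1)\ge1/L$.

\noindent$(i)$ For $0<T\le\infty$, put $\zeta_n:=\min\{1,(n^{-1}\int_1^{e^T}d\F/\oG)^{1/2}\}$. Then
\[
\EE\sup_{[0,T]}|e_n|\le K\zeta_n\quad\text{and}\quad\sup_{[0,T]}|H_n-H|=\Op(\zeta_n).
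\]
$(ii)$ $\sup_{x\le1}|\F_n(x)/\F_n(1)-\F(x)/\F(1)|=\Op(n^{-1/2})$.

\noindent$(iii)$ If $\int d\G/\F$ stays bounded, then $\oG_n(1)/\oG(1)=1+\Op(n^{-1/2})$.
\end{lemma}

\begin{proof}
We have $d\log(\F_n/\F)=I_n\,dM-\mathbf 1(C_n=0)\,d\F/\F$. By Doob's inequality and (\ref{bin}), the oscillation of $\log(\F_n/\F)$ over an interval has mean at most
\begin{equation}\label{osc}
6\sqrt V+V,\qquad V:=\int\frac{d\F}{nC\F}\le\frac1n\int\frac{d\F}{\F^2\,\oG},
\end{equation}
the integrals being taken over that interval. Also $\EE\log H_n(\infty)\le\log H(\infty)\le\log L$, so that $\EE\sup|e_n|\le2\log L$. These two bounds give the first part of $(i)$. The second part follows from $|H_n-H|\le L|e_n|\exp(\sup|e_n|)$.

For $(ii)$, let $x_0:=1$ and choose $x_k$ with $\F(x_k)=e^{-k}\F(1)$, for $1\le k\le k_n:=\lceil\frac12\log n\rceil$. By (\ref{osc}), the oscillation $O_k$ over $[x_k,1]$ has mean at most $Ke^{k/2}n^{-1/2}$. So $O_{k_n}\le1$ with probability tending to one. On this event the error is at most $Ke^{-k}O_k$ on $[x_k,x_{k-1}]$. By monotonicity, it is at most $Ke^{-k_n}$ below $x_{k_n}$. Summing the expectations over $k$ proves $(ii)$.

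For $(iii)$, note that the pairs $(-Y_i,-X_i)$ form a right-truncated sample. Apply (\ref{osc}) to it on $[-1,\infty)$, where $V\le\{n\oG^2(1)\}^{-1}\int d\G/\F$.
\end{proof}

\begin{lemma}\label{L2}
Fix an integer $J\ge1$. Let $m>J$ and $a,\beta,\wt a,\wt\beta\in[1/L,L]$. Let $A$ be real on $[0,1]$, with Taylor coefficients $c_j$ at $0$.

\noindent$(i)$ If $A$ is holomorphic and bounded by $L^2$ in $E_R$, and $\Delta$ is small enough, then
\[
e^{-au}A(e^{-\beta u})-\sum_{j=0}^Jc_je^{-a_ju}-r(u)\in\wt V_m
\]
for some $r$ with $|r(u)|\le K(\Delta m^{-J}+R^{-m})e^{-\wt au}$.

\noindent$(ii)$ If $A$ is a fixed function, holomorphic near $[0,1]$, then
\[
ue^{-au}A(e^{-\beta u})-\sum_{j=0}^Jc_jue^{-a_ju}-r(u)\in V_m
\]
for some $r$ with $|r(u)|\le Km^{-J}e^{-au}$.
\end{lemma}

\begin{proof}
Write $A(z)=\sum_{j\le J}c_jz^j+z^{J+1}A_J(z)$. By Cauchy's estimates, each derivative of $A_J$ is bounded on $[0,1]$, uniformly over the functions allowed in $(i)$. Put $z=e^{-\wt\beta u}$, $\xi=(a-\wt a)/\wt\beta$ and $\zeta=\beta/\wt\beta-1$. The function to be approximated in $(i)$ is $e^{-\wt au}\Theta(z;\xi,\zeta)$, where
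\[
\Theta(z;\xi,\zeta):=z^{\xi+(J+1)(1+\zeta)}A_J(z^{1+\zeta}).
\]
For small $\xi,\zeta$ and $k\le J$, the $k$th derivatives in $z$ of $\partial_\xi\Theta$ and $\partial_\zeta\Theta$ are $O(z^{1/2}(1+|\log z|))$. Hence $\Theta(\cdot;\xi,\zeta)-\Theta(\cdot;0,0)$ has norm $O(\Delta)$ in $C^J[0,1]$. Applying Jackson's theorem to this difference and Bernstein's theorem to $\Theta(\cdot;0,0)$ gives $(i)$. For $(ii)$, apply Jackson's theorem to $z^{J+1}A_J(z)\log z$.
\end{proof}

\begin{lemma}\label{L3}
Let $g(u)=\lambda+\sum_{i=1}^qc_ie^{-\nu_iu}+v(u)$, where $\nu_i\ge1/L$, $v\in\wt V_m$ and $\wt a,\wt\beta\in[1/L,L]$. For all large $m$,
\[
\sup_{[0,\infty)}|g|\le K\sup_{[0,\wt U]}|g|,
\]
with $K$ depending only on $q$ and $L$. If $v=0$, then $[0,\wt U]$ may be replaced by $[0,1]$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be the supremum on the right. Let $E$ be the shift by $\theta:=1/(q+2)$, and
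\[
Q:=(E-1)\prod_{i=1}^q(E-e^{-\nu_i\theta}).
\]
Then $Qg=Qv=e^{-\wt au}P(e^{-\wt\beta u})$ for a polynomial $P$ of degree at most $m$. On $[0,\wt U-1]$ we have $|Qg|\le2^{q+1}\epsilon$. Thus $|P|\le K\epsilon e^{\wt a\wt U}$ on $[e^{\wt\beta}m^{-2},1]$. Bernstein's inequality for this interval, with $r=1+O(1/m)$, extends the bound to $[0,1]$. It follows that $\phi=Qg$ satisfies
\begin{equation}\label{decay}
|\phi(u)|\le K\epsilon\,e^{-(u-\wt U)/(2L)},\qquad u\ge\wt U-1 .
\end{equation}

Suppose that $(E-e^{-\nu_i\theta})\phi$ satisfies (\ref{decay}), and that $|\phi|\le K\epsilon$ on $[\wt U-1,\wt U-1+\theta]$. Solving this first-order recursion shows that $\phi$ satisfies (\ref{decay}) too, because $\nu_i\ge1/L$. The initial bound holds for every partial product of $Q$ applied to $g$. We may therefore remove the $q$ factors one at a time, and we find that $(E-1)g$ satisfies (\ref{decay}). Summing these increments proves the first claim. If $v=0$, then $Qg=0$ and the same argument works with $1$ in place of $\wt U$.
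\end{proof}

\begin{lemma}\label{L4}
Let $\F,\wt\F\in\cA$ and $\epsilon:=\sup_{[0,\wt U]}|H-\wt H|+R^{-m}$. If $\Delta$ is small enough and $m$ large enough, in terms of $L$ and $R$ only, then
\[
\sup_{[0,\infty)}|H-\wt H|\le K\epsilon\qquad\text{and}\qquad\Delta\le K\epsilon\,m^{2a_1/\wt\beta+1/2}.
\]
\end{lemma}

\begin{proof}
We have $\oF(e^u)=e^{-au}A(e^{-\beta u})$, where $A(z):=\int_0^\infty e^{-as}D(ze^{-\beta s})\,ds$. Since $E_R$ is convex and contains $0$, $A$ is holomorphic and bounded by $L^2$ there. Its Taylor coefficients are $d_j/a_j$. Fix $J\ge4L^2+2$. Apply Lemma \ref{L2}$(i)$ to $A$ and Bernstein's theorem to $\wt A$. This shows that $H-\wt H$ is uniformly within $K(\Delta m^{-J}+R^{-m})$ of a function
\[
g(u)=\lambda-\sum_{j=0}^J\frac{d_j}{a_j\F(1)}e^{-a_ju}+v(u),\qquad v\in\wt V_m .
\]
By Lemma \ref{L3},
\begin{equation}\label{gsup}
\sup_{[0,\infty)}|g|\le K(\epsilon+\Delta m^{-J}).
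\end{equation}

Let $i\in\{0,1\}$. The coefficient $d_i/(a_i\F(1))$ is bounded away from zero. For small $\Delta$, so is the distance from $a_i$ to each of the other exponents in $g$, except $\wt a_i$. Formula (\ref{MS}) with $\eta=\wt\beta/4$, together with (\ref{prod}), therefore gives
\[
|a_i-\wt a_i|\,m^{-2a_i/\wt\beta-1/2}\le K\Big(\int_0^\infty g^2e^{-2\eta u}du\Big)^{1/2}\le K\sup|g| .
\]
Hence $\Delta\le K(\epsilon+\Delta m^{-J})\,m^{2a_1/\wt\beta+1/2}$. Since $2a_1/\wt\beta\le4L^2$, the term in $\Delta$ on the right can be absorbed on the left. This proves the second claim and shows that $\Delta m^{-J}\le K\epsilon$. The first claim now follows from (\ref{gsup}).
\end{proof}

\begin{lemma}\label{L5}
Fix positive $a,b,\beta$. Let $(\wt a,\wt b,\wt\beta)=(a,b,\beta)+O(1/m)$ and $\delta_m=\delta+O(1/m)$, as $m\to\infty$.

\noindent$(i)$ For each $b_*\in(0,b)$ and all large $m$, $|\wt w(u)|\le m^Ke^{-b_*u}$ for $u\ge0$.

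\noindent$(ii)$ $\int_0^\infty\wt w^2e^{\wt\delta u}du=\int_0^\infty\wt we^{\wt\delta u}du=\wt v_m$, and $\wt v_m\sim v_m\asymp\int_0^Ue^{\delta u}du$.

\noindent$(iii)$ If $\delta\ge0$, then $\int_0^\infty\wt w^2e^{\delta_mu}du\sim v_m$, and $\int_0^T\wt w^2du=o(v_m)$ for each fixed $T$.

\noindent$(iv)$ If $\delta<0$, then $\int_0^\infty(1-\wt w)^2e^{\delta_mu}du\to0$.
\end{lemma}

\begin{proof}
We use the factorization
\begin{equation}\label{Bl}
\wt\Psi(z)=\wt\Pi\prod_{j\in\mathcal J}\frac{\wt a_j-z}{\wt b_j+z}.
\end{equation}

$(i)$ By the residue theorem, $2\pi i\,\wt w(u)$ is the integral of $e^{zu}(1-\wt\Psi(z))/z$ around the region $\{|z|\le m^2,\ \operatorname{Re}z\le-b_*\}$. The $j$th factor in (\ref{Bl}) has modulus at most $1+K/(j+1)$ on the vertical side, and at most $1+K/m$ on the arc. So $|\wt\Psi|\le m^K$ on the contour, while $|e^{zu}|\le e^{-b_*u}$ there.

$(ii)$ The function $\wt we^{\wt\delta u}$ lies in the span of $\wt V_m$, $ue^{-\wt a_0u}$ and $ue^{-\wt a_1u}$. By (\ref{kill}) and its derivative in $z$, this span is annihilated by $1-\wt w$. So the two integrals are equal. The second is the value of $(1-\wt\Psi(z))/z$ at $z=-\wt\delta$. This value is $\wt v_m$, because $\wt\Psi(-\wt\delta)=\wt\Pi^2$; the case $\wt\delta=0$ follows by continuity. Next,
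\[
v_m=\int_0^{2S}e^{\delta u}du,\qquad S:=\sum_{j\in\mathcal J}\int_0^1\frac{dt}{a_j+t\delta}.
\]
Since $2S=U+O(1)$ and $\wt S-S=O(m^{-1}\log m)$, the remaining claims follow.

$(iii)$ By $(i)$, the range $u>K\log m$ contributes $o(1)$ to the integral of $\wt w^2$, for either weight $e^{\delta_mu}$ or $e^{\wt\delta u}$, if $K$ is large. On the remaining range, the ratio of the two weights tends uniformly to one. So the first claim follows from $(ii)$. By (\ref{kill}) and Plancherel's formula,
\[
\int_0^\infty(1-\wt w)^2e^{-2u}du=\frac1{2\pi}\int_{\mathbb R}\frac{|\wt\Psi(1+iy)|^2}{1+y^2}\,dy .
\]
By (\ref{Bl}),
\[
\frac{|\wt\Psi(1+iy)|^2}{\wt\Pi^2}=\prod_{j\in\mathcal J}\Big\{1-\frac{(\wt a_j+\wt b_j)(\wt\delta+2)}{(\wt b_j+1)^2+y^2}\Big\}.
\]
This product is at most one and tends to zero for each $y$. By dominated convergence, the integral is $o(\wt\Pi^2)=o(v_m)$. As $v_m\to\infty$, the second claim follows.

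$(iv)$ As in $(iii)$, we may replace $\delta_m$ by $\wt\delta$. On the line $\operatorname{Re}z=-\wt\delta/2$ we have $|\wt\Psi|=\wt\Pi$. By Plancherel's formula the integral equals $\wt\Pi^2/|\wt\delta|$, which tends to zero by (\ref{prod}).
\end{proof}

\section*{\textbf{References}}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}\small
\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N., 1993. \textit{Statistical Models Based on Counting Processes}. Springer.
\item Benchaira, S., Meraghni, D. and Necir, A., 2016. Tail product-limit process for truncated data with application to extreme value index estimation. \textit{Extremes} 19, 219--251.
\item Ben Dahmane, K., Benatia, F. and Brahimi, B., 2021. Estimating the mean of heavy-tailed distribution under random truncation. \textit{J. Sib. Fed. Univ. Math. Phys.} 14, 273--286.
\item Borwein, P. and Erd\'elyi, T., 1995. \textit{Polynomials and Polynomial Inequalities}. Springer.
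\item DeVore, R.A. and Lorentz, G.G., 1993. \textit{Constructive Approximation}. Springer.
\item Escobar-Bach, M. and Van Keilegom, I., 2019. Non-parametric cure rate estimation under insufficient follow-up by using extremes. \textit{J. R. Stat. Soc. B} 81, 861--880.
\item Gardes, L. and Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \textit{TEST} 24, 207--227.
\item Golubev, Y.K., Levit, B.Y. and Tsybakov, A.B., 1996. Asymptotically efficient estimation of analytic functions in Gaussian noise. \textit{Bernoulli} 2, 167--181.
\item Hall, P. and Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Ann. Statist.} 12, 1079--1084.
\item Haouas, N., Necir, A. and Brahimi, B., 2016. Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. arXiv:1610.00094.
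\item He, S. and Yang, G.L., 1998. Estimation of the truncation probability in the random truncation model. \textit{Ann. Statist.} 26, 1011--1027.
\item Herbst, T., 1999. An application of randomly truncated data models in reserving IBNR claims. \textit{Insurance Math. Econom.} 25, 123--131.
\item Keiding, N. and Gill, R.D., 1990. Random truncation models and Markov processes. \textit{Ann. Statist.} 18, 582--602.
\item Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. \textit{Mon. Not. R. Astron. Soc.} 155, 95--118.
\item Peng, L., 2001. Estimating the mean of a heavy tailed distribution. \textit{Statist. Probab. Lett.} 52, 255--264.
\item Sherman, R.E., 1984. Extrapolating, smoothing and interpolating development factors. \textit{Proc. Casualty Actuar. Soc.} 71, 122--155.
\item Stute, W. and Wang, J.-L., 2008. The central limit theorem under random truncation. \textit{Bernoulli} 14, 604--622.
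\item van der Vaart, A.W. and Wellner, J.A., 1996. \textit{Weak Convergence and Empirical Processes}. Springer.
\item Woodroofe, M., 1985. Estimating a distribution function with truncated data. \textit{Ann. Statist.} 13, 163--177.
\item Worms, J. and Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \textit{Statist. Probab. Lett.} 109, 106--117.
\end{list}

\end{document}
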